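# A Nearly Fejér Monotone Accelerated Method for Solving Large-Scale Monotone Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be monotone and $L$-Lipschitz, with a zero within distance $R$ of the initial point. Hyperplane projection methods with bounded trial steps never increase the distance to a solution, but they can need order $(LR/\varepsilon)^2$ iterations to reach $\|F\|\le\varepsilon$. Accelerated methods need only order $LR/\varepsilon$, but they can leave a solution that they have almost reached. We determine the trade-off between these two properties. For every $\delta\in(0,1]$, we give a derivative-free, low-storage method that needs $O(LR/(\varepsilon\sqrt\delta))$ evaluations and never increases the distance to any solution by more than the factor $1+\delta$, over any number of iterations. We prove a matching lower bound for deterministic methods whose trial steps are at most a fixed multiple of $\|F(x_k)\|/L$, provided that $\varepsilon$ is at most a small multiple of $\delta LR$. The lower bound allows arbitrary directions and unlimited memory.

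## 1. Introduction

Monotone equations arise in convex optimization, saddle point problems and sparse signal recovery. We consider

$$F(x)=0,\qquad x\in S,\tag{1}$$

where $S\subseteq\mathbb R^n$ is nonempty, closed and convex, and for all $x,y\in\mathbb R^n$,

$$\langle F(x)-F(y),x-y\rangle\ge0,\qquad \|F(x)-F(y)\|\le L\|x-y\|.\tag{2}$$

Our main result concerns $S=\mathbb R^n$, and constraints are treated in Section 3. The solution set $X^*$ is assumed to be nonempty, and $R$ is an upper bound on $\operatorname{dist}(x_0,X^*)$.

Many derivative-free methods for (1) follow Solodov and Svaiter [2]; see, for example, [1, 3, 4]. A line search along a direction of conjugate gradient type gives a trial point $z_k$, and then

$$x_{k+1}=P_S\Big[x_k-\theta\,\frac{\langle F(z_k),x_k-z_k\rangle}{\|F(z_k)\|^2}F(z_k)\Big].\tag{3}$$

The directions and line search steps are usually bounded, as in [1, Lemma 3], so that for some constant $\rho$,

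$$\|z_k-x_k\|\le\rho\|F(x_k)\|/L.\tag{4}$$

The theory of these methods rests on Fejér monotonicity: $\|x_{k+1}-x^*\|\le\|x_k-x^*\|$ for all $x^*\in X^*$ (see [5] for a survey). Guan and Wang [1] asked whether a better step can be taken without losing this property. They observed that it permits $0\le\theta\le2$, and obtained their best numerical results with the reflection $\theta=2$.

In the worst case, no choice of $\theta$ helps. Take $S=\mathbb R^2$ and $F=\mu J$, where $J$ is the rotation by a right angle and $0<\mu\le L$. Since $\langle F(z),z\rangle=0$, (3) and (4) give

$$\|x_{k+1}\|^2=\|x_k\|^2-\theta(2-\theta)\frac{\langle F(z_k),x_k-z_k\rangle^2}{\|F(z_k)\|^2}\ge\Big(1-\frac{\rho^2\mu^2}{L^2}\Big)\|x_k\|^2 .$$

With $\|x_0\|=R$ and $\mu=2\varepsilon/R$, order $(LR/\varepsilon)^2$ iterations are needed to reach $\|F(x_k)\|\le\varepsilon$. For $\theta=2$ there is no progress at all, so this endpoint must be excluded from [1, Theorem 2]. Golowich et al. [6] proved the same order for a class of stationary linear methods.

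Accelerated methods need only $O(LR/\varepsilon)$ evaluations. This was proved for Halpern's iteration [7] with a cocoercive mapping [8, 9], and for anchored extragradient and related methods under (2) [10–13]. The order is optimal [14]. These results give no control of $\|x_k-x^*\|$ in terms of $\|x_j-x^*\|$ for a general $j<k$. For example, with $F(x)=x$, $L=1$ and $x_0=1$, Halpern's iteration produces $1,0,\frac13,\dots$. Restarted schemes [15, 16] recover Fejér monotonicity along their restart points. Transient growth of particular accelerated methods for quadratic minimization is studied in [17].

We therefore ask how much of Fejér monotonicity has to be given up for acceleration. Call a sequence *$(1+\delta)$-Fejér* if

$$\|x_k-x^*\|\le(1+\delta)\|x_j-x^*\|\qquad\text{for all }j\le k\text{ and all }x^*\in X^*.\tag{5}$$

The factor in (5) does not accumulate with $k-j$. For $S=\mathbb R^n$ and $0<\delta\le1$, we prove the following.

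1. Given $L$, a method with at most four evaluations per iteration satisfies (4) with $\rho=1$, satisfies (5), and achieves
$$\|F(z_k)\|\le\frac{360\,L\operatorname{dist}(x_j,X^*)}{\sqrt\delta\,(k-j+1)}\qquad\text{for all }j\le k .$$
Thus the accelerated rate holds from every iterate onward.

2. Fix $\rho$, and let $\varepsilon$ be at most a small multiple of $\delta LR$. Every deterministic method that satisfies (5), and (4) at all its trial points, needs $\Omega(LR/(\varepsilon\sqrt\delta))$ iterations. This remains true if (5) is required only for cocoercive equations with a unique solution.

In this range, the optimal complexity is therefore $\Theta(LR/(\varepsilon\sqrt\delta))$. To our knowledge, both bounds are new.

Between restarts, our method is the known optimal Halpern iteration [8, 9]. The new part is the restart rule and its analysis. The rule is similar in spirit to Powell's test for conjugate gradients [18], and the potential in Lemma 3 resembles the one used for the optimistic gradient method in [19]. Section 3 combines Tseng's step [20], a relative error criterion as in [21], and a predictor like those of [11, 12]. The lower bound uses the classical idea of indistinguishable problems [22].

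Section 2 treats cocoercive mappings, and Section 3 treats monotone mappings and convex constraints. Section 4 proves the lower bound, and Section 5 concludes.

## 2. A Restarted Reflection Method

We first suppose that $S=\mathbb R^n$ and that $F$ is cocoercive:

$$\langle F(x)-F(y),x-y\rangle\ge\|F(x)-F(y)\|^2/L.\tag{6}$$

This includes $F=I-T$ for every nonexpansive $T$, with $L=2$. Put $g_k=F(x_k)/L$. Then $x_k-2g_k$ is the reflection of $x_k$ in a hyperplane that separates it from $X^*$. The method takes this reflection and then moves back by an average of recent residuals. It discards the average as soon as it differs noticeably from the current residual.

**Algorithm 1.** Choose $x_0$ and $\delta\in(0,1]$. Set $\eta=\sqrt\delta/5$ and $w_0=0$. For $k=0,1,\dots$:

*Step 1.* Compute $g_k=F(x_k)/L$. Stop if $g_k=0$.

*Step 2.* If $\|g_k-w_k\|>\eta\|g_k\|$, set $m_k=0$ (a restart). Otherwise set $m_k=m_{k-1}+1$.

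*Step 3.* Set

$$w_{k+1}=\frac{m_kw_k+2g_k}{m_k+2},\qquad x_{k+1}=x_k-2g_k+w_{k+1}.\tag{7}$$

With $\beta_k=m_k/(m_k+2)$, the direction $d_k=x_{k+1}-x_k$ has the three-term form

$$d_k=-(1-\beta_k)g_k+\beta_kd_{k-1}-2\beta_k(g_k-g_{k-1}).$$

Iteration $0$ is a restart. A *cycle* consists of a restart and the iterations that precede the next restart. All statements below concern the iterations actually performed.

**Lemma 1.** *Let iteration $k$ belong to the cycle starting at $s$, and let $m=m_k$. Then*

$$x_s=x_k+mw_k=x_{k+1}+(m+1)w_{k+1},\tag{8}$$

$$\|w_{k+1}-g_k\|\le\eta\|g_k\|,\qquad \|w_{k+1}\|\ge\tfrac45\|g_k\|.\tag{9}$$

*If $m\ge1$, then also*

$$(m+2)\|w_{k+1}\|^2\ge(m+1)\|w_k\|^2,\tag{10}$$

$$\|x_s-x_{k+1}\|\ge\|x_s-x_k\|+\tfrac25\|g_k\|.\tag{11}$$

*Proof.* The second equality in (8) follows from (7), and the first follows by induction from $m_s=0$. Since $w_{k+1}-g_k=\beta_k(w_k-g_k)$ and $\eta\le\frac15$, Step 2 gives (9).

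Let $m\ge1$. Then $\|w_k\|\ge\frac45\|g_k\|$ and $\|g_k-w_k\|\le\frac14\|w_k\|$. Hence $\|w_{k+1}\|\ge(1-\frac1{2(m+2)})\|w_k\|$, and squaring gives (10). Finally,

$$x_k-x_{k+1}=w_k+(1+\beta_k)(g_k-w_k).$$

The component of this vector in the direction of $x_s-x_k=mw_k$ is at least $\frac12\|w_k\|\ge\frac25\|g_k\|$. This proves (11). □

The rest of the analysis uses only the following properties of the vectors $g_k$.

**Assumption 1.**

(i) $\langle g_k,x_k-x^*\rangle\ge\|g_k\|^2$ for all $x^*\in X^*$.

(ii) There are numbers $0\le\omega_k\le\frac14\|g_k\|^2$ such that
$$\langle g_{k+1}-g_k,x_{k+1}-x_k\rangle\ge\|g_{k+1}-g_k\|^2+\omega_{k+1}-\omega_k .$$

Under (6), Assumption 1 holds with $\omega_k=0$.

Fix $x^*\in X^*$ and write $\phi_k=\|x_k-x^*\|^2$. By (7) and (8), with $m=m_k$,

$$x_{k+1}=\frac{x_s+(m+1)(x_k-2g_k)}{m+2},\qquad x_s-(x_k-2g_k)=(m+2)w_{k+1}.$$

Assumption 1(i) gives $\|x_k-2g_k-x^*\|^2\le\phi_k$. The identity for the squared norm of a convex combination then yields

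$$(m+2)\phi_{k+1}\le(m+1)\phi_k+\phi_s-(m+1)(m+2)\|w_{k+1}\|^2.\tag{12}$$

By induction within each cycle and then over the cycles,

$$\phi_k\le\phi_s\qquad\text{whenever }m_s=0\text{ and }k\ge s.\tag{13}$$

The next lemma controls the distance from an arbitrary iterate. Although a step differs from $-g_k$ by a relative amount of order $\eta$, the total loss is only of order $\eta^2$.

**Lemma 2.** *Under Assumption 1(i), $\phi_k\le(1+14\eta^2)\phi_j$ for all $j\le k$.*

*Proof.* Suppose that $\phi_k>\phi_j$, and let $i$ be the last index in $[j,k)$ with $\phi_i\le\phi_j$. Then $\phi_{i+1}>\phi_i$. Let the cycle of iteration $i$ start at $s$, and put

$$q=m_i+1,\qquad w=w_{i+1},\qquad u=w-g_i,\qquad r=\sqrt{\phi_{i+1}}.$$

By (9), $\|u\|\le\eta\|g_i\|\le\frac54\eta\|w\|$. Assumption 1(i) gives $\|x_i-g_i-x^*\|^2+\|g_i\|^2\le\phi_i$. Since $x_{i+1}=x_i-g_i+u$, the Cauchy–Schwarz inequality gives

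$$r^2\le\big(\|x_i-g_i-x^*\|+\eta\|g_i\|\big)^2\le(1+\eta^2)\phi_j.\tag{14}$$

Next, $x_i=x_{i+1}+(w-2u)$ and $\phi_i<\phi_{i+1}$, so $\langle w-2u,x_{i+1}-x^*\rangle<0$. Hence $\langle w,x_{i+1}-x^*\rangle\le\frac52\eta\|w\|r$. By (8),

$$\phi_s\le r^2+5\eta q\|w\|r+q^2\|w\|^2 .$$

Let iteration $i+l$, with $l\ge1$, belong to the same cycle. By (10), $(q+l+1)\|w_{i+l+1}\|^2\ge q\|w\|^2$. Thus (12) gives

$$(q+l+1)(\phi_{i+l+1}-r^2)\le(q+l)(\phi_{i+l}-r^2)+q\big(5\eta\|w\|r-l\|w\|^2\big).$$

Summing these inequalities, we obtain

$$(q+l+1)(\phi_{i+l+1}-r^2)\le q\big(5\eta l\|w\|r-\tfrac12l^2\|w\|^2\big)\le\tfrac{25}2q\eta^2r^2 .$$

Therefore the squared distance is at most $(1+\frac{25}2\eta^2)r^2$ from index $i+1$ up to and including the next restart point. By (13), the same bound holds afterwards. The claim follows from (14), because $(1+\eta^2)(1+\frac{25}2\eta^2)\le1+14\eta^2$. □

We now show that every restart reduces a measure of the residual. Define

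$$V_k=\|g_k\|^2+\|g_k-w_{k+1}\|^2+2\omega_k .$$

By (9),

$$\|g_k\|^2\le V_k\le1.54\|g_k\|^2,\qquad \|w_{k+1}\|^2\ge\tfrac25V_k.\tag{15}$$

**Lemma 3.** *Under Assumption 1(ii), $V_{k+1}\le V_k$. If iteration $k+1$ is a restart, then $(1+\frac23\eta^2)V_{k+1}\le V_k$.*

*Proof.* Let $W=\|g_{k+1}\|^2+\|g_{k+1}-w_{k+1}\|^2+2\omega_{k+1}$ and $y=g_{k+1}-g_k$. Since $2g_k-w_{k+1}=x_k-x_{k+1}$,

$$W-V_k=2\big(\|y\|^2-\langle y,x_{k+1}-x_k\rangle+\omega_{k+1}-\omega_k\big)\le0 .$$

Moreover, $V_{k+1}=W-(1-\beta_{k+1}^2)\|g_{k+1}-w_{k+1}\|^2\le W$. At a restart, $\beta_{k+1}=0$ and $V_{k+1}\le\frac32\|g_{k+1}\|^2$. The subtracted term then exceeds $\eta^2\|g_{k+1}\|^2\ge\frac23\eta^2V_{k+1}$. □

**Theorem 1.** *Let $\{x_k\}$ be generated by Steps 2 and 3 from vectors $g_k$ satisfying Assumption 1. Then (5) holds, and*

$$\|g_k\|\le\frac{30\operatorname{dist}(x_j,X^*)}{\sqrt\delta\,(k-j+1)}\qquad\text{for all }j\le k.\tag{16}$$

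*In particular, both conclusions hold for Algorithm 1 under (6).*

*Proof.* Lemma 2 gives (5), since $14\eta^2\le\delta$.

Fix $j\le k$ with $g_k\ne0$, and put $r=\|x_j-x^*\|$. Let $s_1<\dots<s_p$ be the restarts in $[j,k]$, where $p=0$ is allowed. Put $s_0=j$, $s_{p+1}=k+1$ and $M_i=s_{i+1}-s_i$. Then $k-j+1=M_0+\dots+M_p$.

By Lemma 2, $\phi_{s_1}\le1.56r^2$. The first $M_0$ iterations contain no restart. Hence (11), (15) and Lemma 3 give

$$0.32\,M_0\sqrt{V_k}\le\|x_{s_1}-x_j\|\le2.25\,r .$$

Since $\eta\le\frac15$, it follows that $M_0\le1.5\,r/(\eta\sqrt{V_k})$.

For $i\ge1$, sum (12) over the $M_i$ iterations starting at $s_i$. Use (15), Lemma 3 and $\sum_{m=1}^Mm(m+1)=M(M+1)(M+2)/3$. This gives

$$\phi_{s_i}-\phi_{s_{i+1}}\ge\tfrac2{15}M_i^2V_{s_{i+1}-1}\ge\tfrac2{15}M_i^2\big(1+\tfrac23\eta^2\big)^{p-i}V_k .$$

Adding over $i$, we obtain

$$\sum_{i=1}^pM_i^2\big(1+\tfrac23\eta^2\big)^{p-i}\le\frac{12r^2}{V_k}.$$

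Since $\sum_{l\ge0}(1+\frac23\eta^2)^{-l}\le1.54/\eta^2$, the Cauchy–Schwarz inequality gives

$$M_1+\dots+M_p\le\frac{4.3\,r}{\eta\sqrt{V_k}}.$$

Thus $k-j+1\le6r/(\eta\|g_k\|)$. Minimizing over $x^*$ proves (16). □

*Remark 1.* For a given $j$, the proofs use Assumption 1 only at indices at least $j$. If $F$ is replaced without notice at iteration $j$ by another solvable mapping satisfying (6), then (5) and (16) hold for the new equation from that iteration on.

## 3. An Extension to Monotone Mappings and Convex Constraints

We now assume only (2). Let $N_S$ be the normal cone of $S$, and define

$$\operatorname{res}(z)=\operatorname{dist}\big(0,F(z)+N_S(z)\big),\qquad X^*=\{z\in S:\operatorname{res}(z)=0\}.$$

For $S=\mathbb R^n$, we have $\operatorname{res}(z)=\|F(z)\|$. In general, $X^*$ is the solution set of the associated variational inequality, and it contains all solutions of (1). The two sets coincide if (1) is solvable and $F$ is strictly monotone or cocoercive.

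Put $h=1/(12L)$ and $A=h(F+N_S)$. Given $x_k$ and a predictor $p\in\mathbb R^n$, define the candidate

$$z(p)=P_S[x_k-2hF(x_k-2p)],$$

$$e(p)=2h\big(F(x_k-2p)-F(z(p))\big),\qquad g(p)=\tfrac12\big(x_k-z(p)-e(p)\big).$$

The characterization of the projection shows that $g(p)\in A(z(p))$.

**Algorithm 2.** Set $g_{-1}=0$ and run Algorithm 1 with Step 1 replaced as follows.

*Step 1′.* Compute the candidate for $p=0$, and accept it if $\|e(0)\|\le\frac12\|g(0)-g_{k-1}\|$. Otherwise, also compute the candidate for $p=g_{k-1}$, and accept whichever has the smaller $\|e\|$. Denote the accepted candidate by $(z_k,e_k,g_k)$. Stop if $g_k=0$.

**Lemma 4.** *Under (2), Algorithm 2 satisfies*

$$\|e_k\|\le\tfrac12\min\{\|g_k\|,\|g_k-g_{k-1}\|\},\tag{17}$$

*and Assumption 1 holds with $\omega_k=\|e_k\|^2$. If $S=\mathbb R^n$, every evaluation point satisfies (4) with $\rho=1$.*

*Proof.* The map $z\mapsto P_S[x_k-2hF(z)]$ is a contraction with constant $\frac16$. Let $Z$ be its fixed point, and put $G=(x_k-Z)/2\in A(Z)$. Since $x_k-2p-Z=2(G-p)$,

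$$\|e(p)\|\le\tfrac16\|x_k-2p-z(p)\|\le\tfrac16\cdot\tfrac76\cdot2\|G-p\|=\tfrac7{18}\|G-p\|.$$

Every candidate $(z,e,g)$ satisfies $(z-Z)+2(g-G)=-e$. Taking the inner product with $g-G$ and using monotonicity gives $\|g-G\|\le\frac12\|e\|$. Hence, if $\|e\|\le\|e(p)\|$, then

$$\|e\|\le\tfrac7{18}\big(\|g-p\|+\tfrac12\|e\|\big),\qquad\text{so}\qquad\|e\|\le\tfrac12\|g-p\|.$$

This proves (17) in both cases of Step 1′.

Since $x_k=z_k+2g_k+e_k$ and $\langle g_k,z_k-x^*\rangle\ge0$, Assumption 1(i) follows from (17). With $y=g_{k+1}-g_k$, monotonicity and (17) give

$$\begin{aligned}\langle y,x_{k+1}-x_k\rangle&\ge2\|y\|^2-\|y\|\|e_{k+1}\|-\|y\|\|e_k\|\\&\ge\tfrac54\|y\|^2-\|e_k\|^2\ \ge\ \|y\|^2+\|e_{k+1}\|^2-\|e_k\|^2 .\end{aligned}$$

This is Assumption 1(ii).

Finally, let $S=\mathbb R^n$ and $b=\|F(x_k)\|/L$. Then $\|z(0)-x_k\|=b/6$ and $\|g(0)\|=h\|F(z(0))\|\le7b/72$. The second candidate is computed only if $\|g(0)-g_{k-1}\|<2\|e(0)\|\le\|g(0)\|$. In that case, $\|2g_{k-1}\|\le7b/18$ and $\|z(g_{k-1})-x_k\|\le\frac16(1+\frac7{18})b$. □

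**Theorem 2.** *Suppose that (2) holds, $X^*\ne\emptyset$ and $0<\delta\le1$. Algorithm 2 stores a fixed number of vectors and uses at most four evaluations of $F$ and two projections per iteration. The iterates $x_k$ satisfy (5), and the points $z_k\in S$ satisfy*

$$\operatorname{res}(z_k)\le\frac{360\,L\operatorname{dist}(x_j,X^*)}{\sqrt\delta\,(k-j+1)}\qquad\text{for all }j\le k.\tag{18}$$

*Proof.* Apply Theorem 1 and Lemma 4, and note that $\operatorname{res}(z_k)\le12L\|g_k\|$. □

Since (18) holds for every $j$, further rates follow with no change to the method.

**Corollary 1.** *Under the assumptions of Theorem 2, either the method stops at a point of $X^*$, or $x_k$ and $z_k$ converge to a point of $X^*$ and $\operatorname{res}(z_k)=o(1/k)$. If also $\operatorname{dist}(z_k,X^*)\le\kappa\operatorname{res}(z_k)/L$ for all $k$, then $\operatorname{dist}(x_k,X^*)$ is at least halved by any $\lceil60(12\kappa+3)/\sqrt\delta\rceil$ consecutive iterations.*

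*Proof.* By (17), $\|x_k-z_k\|\le3\|g_k\|$. In an infinite run, the iterates are bounded and $g_k\to0$. The graph of $A$ is closed, so every cluster point lies in $X^*$. Applying (5) to a cluster point gives convergence. Taking $j=\lfloor k/2\rfloor$ in (18) gives the rate $o(1/k)$. The error bound implies $\operatorname{dist}(x_k,X^*)\le(12\kappa+3)\|g_k\|$, and (16) gives the last claim. □

## 4. A Matching Lower Bound

In this section, $S=\mathbb R^n$. Let $\mathcal C(L,R)$ be the class of pairs $(F,x_0)$, in any dimension, such that $F$ satisfies (6) and has exactly one zero, which lies within distance $R$ of $x_0$. These mappings also satisfy (2).

A *method of reach $\rho$* works as follows. In iteration $k$, it evaluates $F$ at $x_k$ and at finitely many points $v$ with $\|v-x_k\|\le\rho\|F(x_k)\|/L$. It then chooses any $x_{k+1}\in\mathbb R^n$. All choices are deterministic functions of $x_0$, the parameters, and the values of $F$ seen so far. We call the method $(1+\delta)$-Fejér if (5) holds on $\mathcal C(L,R)$.

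Some bound on the reach is needed. Without one, a method could keep $x_k$ fixed and run an accelerated scheme at its trial points.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $0\le\delta\le1$, $\rho\ge0$ and*

$$0<\lambda:=\frac{2(1+\rho)\varepsilon}{LR}\le c .$$

*Then there is a problem in $\mathcal C(L,R)$ on which every $(1+\delta)$-Fejér method of reach $\rho$ has $\|F(v)\|>\varepsilon$ at all points $v$ evaluated in the iterations*

$$k\le\frac{c}{\lambda\sqrt{\delta+\lambda}} .$$

We construct a long curve inside the unit ball and a mapping that pushes nearby points slowly along it. At every stage, a point of the curve just ahead of the method could still be the solution, so (5) keeps the method near that point. An attraction towards the curve, of relative strength about $\sqrt{\delta+\lambda}$, prevents the deviations allowed by (5) from building up.

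By scaling, we take $L=1$ and $R=2$, so that $\lambda=(1+\rho)\varepsilon$. We use the following standard facts [23, 24].

- Every monotone operator has a maximal monotone extension.
- The sum of a monotone linear map and a maximal monotone operator is maximal monotone.
- The subdifferential of a finite convex function is maximal monotone.
- If $A$ is maximal monotone, then $F=I-(I+A)^{-1}$ is defined everywhere, satisfies (6) with $L=1$, and has the same zeros as $A$. Moreover, $F(v)\in A(v-F(v))$, and $\|F(v)\|\le\|a\|$ for all $a\in A(v)$.

**Lemma 5.** *Let $A$ be maximal monotone and strongly monotone, and run a $(1+\delta)$-Fejér method on $F=I-(I+A)^{-1}$. Suppose that $\|y-x_0\|\le2$ and*

$$\langle F(v),v-F(v)-y\rangle>0$$

*for every $v$ evaluated before iteration $k$. Then $\|x_k-y\|\le(1+\delta)\|x_j-y\|$ for all $j\le k$.*

*Proof.* Consider the finitely many pairs $(v-F(v),F(v))$ together with $(y,0)$. Any two with different first components satisfy the monotonicity inequality strictly. Hence this finite operator is $\mu$-strongly monotone for some $\mu>0$.

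Subtract $\mu I$, take a maximal monotone extension, and add $\mu I$ back to obtain $\tilde A$. The mapping $\tilde F=I-(I+\tilde A)^{-1}$ has the unique zero $y$, so $(\tilde F,x_0)\in\mathcal C(1,2)$. It agrees with $F$ at all points evaluated before iteration $k$. The method therefore produces the same $x_0,\dots,x_k$ on $\tilde F$, and (5) applies. □

We now define the curve. Put $K=3\cdot10^6$ and $c_0=10^{-6}/(2K)$, and assume for now that $\delta+\lambda\le c_0$. Choose an integer $N$ such that $\sigma=N^{-1/2}$ satisfies

$$K(\delta+\lambda)\le\sigma^2\le2K(\delta+\lambda).\tag{19}$$

Then $\sigma\le10^{-3}$. Regard $\mathbb C^{N+1}$ as $\mathbb R^{2N+2}$, and set

$$B=\operatorname{diag}\big(\mathrm i(N-2l)\sigma\big)_{l=0}^N,\qquad u_0=\Big(\sqrt{2^{-N}\tbinom Nl}\Big)_{l=0}^N,\qquad u(t)=e^{-tB}u_0 .$$

The map $B$ is skew-symmetric, and $\|B\|=1/\sigma$. The binomial theorem gives

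$$\langle u(t),u(s)\rangle=\chi(t-s),\qquad\chi(\tau)=\cos^N(\sigma\tau).$$

In particular, $\|u\|=\|u'\|=1$ and $\|u''\|^2=3-2/N$. Put

$$T=\frac1{40\sigma},\qquad a_t=e^{-4\sigma t},\qquad\gamma(t)=a_tu(t)\quad(0\le t\le T).$$

Then $0.9\le a_t\le1$, and

$$\gamma'=-B\gamma-4\sigma\gamma,\qquad0.9\le\|\gamma'\|\le1.01,\qquad\|\gamma''\|\le2.\tag{20}$$

On $[0,T]$, the function $\chi$ is positive and decreasing, and $\chi(\tau)\le e^{-\tau^2/2}$. Hence

$$1-\chi(\tau)\ge0.03\qquad\text{for }\tfrac14\le\tau\le T.\tag{21}$$

Let $\Pi_t$ be the orthogonal projection onto $\gamma'(t)^\perp$. For a point $z$, define

$$\ell_z(t)=\langle\gamma'(t),\gamma(t)-z\rangle,$$

$$\Lambda_z(t)=\ell_z(t)+\frac\sigma{10}\|\Pi_t(z-\gamma(t))\|+3\sigma\|z-\gamma(t)\|^2 .$$

**Lemma 6.** *There is a maximal monotone, strongly monotone operator $A$ with $0\in A(0)$ such that $F=I-(I+A)^{-1}$ has the following properties.*

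*(i) For every $v$ and every $t\in[0,T]$, the point $z=v-F(v)$ satisfies $\langle F(v),z-\gamma(t)\rangle\ge5\varepsilon\Lambda_z(t)$.*

*(ii) If $v$ is within distance $\sigma$ of the curve, then $\|F(v)\|\le11\varepsilon$.*

*Proof.* We first show that

$$\|\Pi_t(\gamma(s)-\gamma(t))\|\le5\|\gamma(s)-\gamma(t)\|^2.\tag{22}$$

Let $\tau=|s-t|$. If $\tau\le\frac14$, Taylor's formula and (20) bound the left side by $\tau^2$, while $\|\gamma(s)-\gamma(t)\|\ge0.65\tau$. If $\tau\ge\frac14$, then (21) gives

$$\|\gamma(s)-\gamma(t)\|^2\ge2a_sa_t(1-\chi(\tau))\ge\tfrac1{25}.$$

In both cases (22) follows.

Let $f$ be the supremum of $0$ and the affine functions

$$x\mapsto\langle\gamma(t),x\rangle-\tfrac12\|\gamma(t)\|^2+\langle\nu,x-\gamma(t)\rangle,$$

where $t\in[0,T]$, $\nu\perp\gamma'(t)$ and $\|\nu\|\le\frac1{10}$. This function is convex and $1.1$-Lipschitz. Since $f\ge0=f(0)$, we have $0\in\partial f(0)$.

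At $x=\gamma(s)$, the affine function above equals

$$\tfrac12\|\gamma(s)\|^2-\tfrac12\|\gamma(s)-\gamma(t)\|^2+\langle\nu,\gamma(s)-\gamma(t)\rangle.$$

By (22), this is at most $\frac12\|\gamma(s)\|^2$, with equality for $t=s$ and every admissible $\nu$. Thus $\gamma(s)+\nu\in\partial f(\gamma(s))$ for all such $\nu$.

Define

$$A=5\varepsilon\,(B+3\sigma I+\sigma\,\partial f).$$

This operator is maximal monotone and $15\varepsilon\sigma$-strongly monotone, and $0\in A(0)$. By (20),

$$5\varepsilon\big(-\gamma'(t)+\sigma\nu\big)\in A(\gamma(t)).$$

Apply strong monotonicity to this element and to $F(v)\in A(z)$. Maximizing over $\nu$ gives (i).

If $v$ is within $\sigma$ of the curve, then $\|Bv\|\le2$. Every element of $A(v)$ then has norm at most $11\varepsilon$, which gives (ii). □

**Lemma 7.** *Let $0\le s\le T-1$ and $\|z-\gamma(s)\|\le\sigma/50$. Then:*

*(i) $\ell_z'\le6$ on $[0,T]$, and $\ell_z'\ge\frac14$ on $[s,s+\frac14]$;*

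*(ii) $\Lambda_z>0$ on $[s+\frac14,T]$;*

*(iii) if $z=v-F(v)$, then $\|F(v)\|>\varepsilon$.*

*Proof.* We have $\ell_z'=\|\gamma'\|^2+\langle\gamma'',\gamma-z\rangle$. The distance $\|\gamma-z\|$ is at most $2.01$ on $[0,T]$ and at most $0.26$ on $[s,s+\frac14]$. Thus (i) follows from (20).

Let $t\ge s+\frac14$, and evaluate $\chi$ and $\chi'$ at $t-s$. A direct computation and (21) give

$$\begin{aligned}\ell_{\gamma(s)}(t)+3\sigma\|\gamma(s)-\gamma(t)\|^2&=\sigma(3a_s^2-a_t^2-2a_sa_t\chi)-a_sa_t\chi'\\&\ge2\sigma a_s^2(1-\chi)\ \ge\ \sigma/25.\end{aligned}$$

Replacing $\gamma(s)$ by $z$ lowers the left side by at most $(1.01+12\sigma)\sigma/50<\sigma/25$. This proves (ii).

By (i), $\ell_z(s+\frac14)\ge\frac1{16}-1.01\sigma/50\ge0.06$. Lemma 6(i) at $t=s+\frac14$ gives $0.26\|F(v)\|\ge0.3\varepsilon$, which proves (iii). □

*Proof of Theorem 3.*

**Case 1: $\delta+\lambda\le c_0$.** Take $F$ from Lemma 6 and $x_0=\gamma(0)$. Put $C=1200$ and $\bar D=12C\lambda/\sigma$. By (19),

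$$3\delta\bar D^2\le C\lambda^2,\qquad2\bar D\le\sigma/100,\qquad11\lambda\le\sigma/100.\tag{23}$$

Let $Z_k$ be the finite set of points $v-F(v)$, where $v$ is evaluated in iteration $k$. For $0\le k\le1/(6000\lambda\sigma)$, we construct nondecreasing times $t_k$ and numbers $D_k$ such that:

(a) $\Lambda_z>0$ on $[t_k,T]$ for all $z\in Z_0\cup\dots\cup Z_k$;

(b) $D_k=\|x_j-\gamma(t_k)\|$ for some $j\le k$, and $D_k\le\bar D$;

(c) $t_k\le140\lambda(k+1)$.

Start with $t_{-1}=D_{-1}=0$, and consider iteration $k$. By (c), $t_{k-1}\le140\lambda k\le T-1$. We have

$$\|x_k-\gamma(t_{k-1})\|\le(1+\delta)D_{k-1}.\tag{24}$$

This is trivial for $k=0$. For $k\ge1$, it follows from (a), (b), Lemma 6(i), and Lemma 5 with $y=\gamma(t_{k-1})$.

By (23) and (24), $x_k$ is within $\sigma/100$ of $\gamma(t_{k-1})$. Apply Lemma 6(ii) first to $x_k$ and then to the trial points. For every $z\in Z_k$, this gives

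$$\|z-x_k\|\le11\rho\varepsilon+11\varepsilon=11\lambda,\qquad\|z-\gamma(t_{k-1})\|\le\sigma/50.\tag{25}$$

By Lemma 7(iii), all residuals in iteration $k$ exceed $\varepsilon$.

If $\Lambda_z>0$ on $[t_{k-1},T]$ for every $z\in Z_k$, set $t_k=t_{k-1}$, $D_k=D_{k-1}$ and $\tau_k=0$.

Otherwise, let $s$ be the last time in $[t_{k-1},T]$ at which $\Lambda_z(s)\le0$ for some $z\in Z_k$, and fix such a $z$. By Lemma 7(ii), $\tau_k:=s-t_{k-1}\le\frac14$. Set

$$t_k=s+\lambda,\qquad D_k=\|x_k-\gamma(t_k)\|.$$

Then (a) holds. We now estimate $D_k$ in this second case.

Since $\Lambda_z(s)\le0$, we have $\ell_z(s)\le0$ and $\|\Pi_s(z-\gamma(s))\|\le10|\ell_z(s)|/\sigma$. The component of $z-\gamma(s)$ along $\gamma'(s)$ has length at most $|\ell_z(s)|/0.9$. Together with (20) and (25), this gives

$$D_k\le11|\ell_z(s)|/\sigma+13\lambda.\tag{26}$$

Let $\psi(t)=\|x_k-\gamma(t)\|^2$. By (25), $\frac12\psi'\le\ell_z+11.2\lambda$. Lemma 7(i) and (26) yield

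$$\tfrac12\psi'(t)\le-\tfrac14(s-t)+12\lambda\quad\text{on }[t_{k-1},s],$$

$$\tfrac12\psi'(t)\le-\tfrac1{11}\sigma D_k+18\lambda\quad\text{on }[s,t_k].$$

Integrate over $[t_{k-1},t_k]$, and use (24) and $24\lambda\tau_k\le\frac18\tau_k^2+1152\lambda^2$. We obtain

$$D_k^2+\tfrac16\lambda\sigma D_k+\tfrac18\tau_k^2\le(1+\delta)^2D_{k-1}^2+C\lambda^2\le D_{k-1}^2+2C\lambda^2,\tag{27}$$

where the last step uses (23). Since $\frac16\lambda\sigma\bar D=2C\lambda^2$ and $D_{k-1}\le\bar D$, (27) implies $D_k\le\bar D$. This proves (b).

In both cases, $D_k^2+\frac18\tau_k^2\le D_{k-1}^2+2C\lambda^2$. Summing gives $\sum_{i=0}^k\tau_i^2\le16C\lambda^2(k+1)$. By the Cauchy–Schwarz inequality,

$$t_k\le\sum_{i=0}^k(\tau_i+\lambda)\le(4\sqrt C+1)\lambda(k+1)\le140\lambda(k+1).$$

This proves (c) and completes the induction. All residuals therefore exceed $\varepsilon$ for $k\le1/(6000\lambda\sigma)$. By (19), the theorem holds in this case if $c\le1/(6000\sqrt{2K})$.

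**Case 2: $\delta+\lambda>c_0$.** If $c\le\sqrt{c_0}/24$, it suffices to treat $\lambda\le\frac1{24}$ and $k\le1/(24\lambda)$. On the real line, let

$$F_y(x)=\max\{-2\varepsilon,\min\{x-y,2\varepsilon\}\}.$$

This mapping satisfies (6) and has the unique zero $y$. Run the method on $F_0$ from $x_0=1$, and let $b_k$ be the smallest point evaluated up to iteration $k$. Then $1-2\lambda\le b_0\le1$.

Suppose that $b_k\ge\frac12$, and put $y=b_k-2\varepsilon$. Then $F_y$ agrees with $F_0$ at all points evaluated so far. Some $x_j$ with $j\le k$ lies within $2\rho\varepsilon+2\varepsilon=2\lambda$ of $y$. Applying (5) to $F_y$ gives $|x_{k+1}-y|\le4\lambda$, and hence $b_{k+1}\ge b_k-6\lambda$.

By induction, $b_k\ge1-6\lambda(k+1)\ge\frac12$ in the stated range. Thus all evaluated residuals equal $2\varepsilon$. □

Combining Theorems 1–3 gives the main result.

**Theorem 4.** *Fix $\rho\ge1$. There is $c_\rho>0$ such that the following holds for $0<\delta\le1$ and $0<\varepsilon\le c_\rho\delta LR$. Consider unconstrained equations of arbitrary dimension that satisfy (2) and have a solution within distance $R$ of $x_0$. Among deterministic methods of reach $\rho$ that always satisfy (5), the least worst-case number of evaluations needed to find an evaluated point with $\|F\|\le\varepsilon$ is*

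$$\Theta\Big(\frac{LR}{\varepsilon\sqrt\delta}\Big),$$

*with constants depending only on $\rho$. For cocoercive equations, the same holds for every fixed $\rho\ge0$.*

*Proof.* Algorithm 2 has reach $1$ and Algorithm 1 has reach $0$, so the upper bounds follow from Theorems 2 and 1. For small $c_\rho$, we have $\lambda\le\min\{c,\delta\}$, and Theorem 3 gives the lower bound. □

*Remark 2.* Let a method of reach $\rho$ guarantee $\|F(x_k)\|\le QLR/k$ on $\mathcal C(L,R)$ for all $k\ge1$. Suppose also that it is $(1+\delta)$-Fejér with $\delta\le1$. Letting $\varepsilon\to0$ in Theorem 3 gives

$$\delta\ge\frac{c^2}{4(1+\rho)^2Q^2}.$$

Thus every deterministic accelerated method with bounded reach must, on some problem, increase its distance to the unique solution by a constant factor.

## 5. Conclusions

We have shown that an arbitrarily small relaxation of Fejér monotonicity permits the optimal rate $O(1/k)$ for monotone Lipschitz equations. Limiting the growth of the distance to a factor $1+\delta$ costs a factor of order $\delta^{-1/2}$ in the number of evaluations. For deterministic methods with bounded trial steps, this cost is unavoidable when $\varepsilon$ is at most a small multiple of $\delta LR$.

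Our bounds do not match when $\delta$ is much smaller than $\varepsilon/(LR)$. The algorithms require the constant $L$, and under constraints they control the variational inequality residual. The constants have not been optimized, and no numerical experiments are reported.
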